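# A Short Proof of Unsupervised Translatability

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldwasser, Gruber, Kalai and Paradise showed that maximum likelihood learns an accurate translator without parallel data in two random models of language: knowledge graphs and common nonsense. They treat the models separately, using a partition of permutation cycles, conditioning on each part, and several tail bounds. We derive both theorems from one short argument, which applies Markov's inequality once to the language and once to the samples. All dependencies are handled by Cauchy–Schwarz. The proof is self-contained and recovers both bounds with their stated constants. For knowledge graphs, it also improves the dependence on the number of samples $m$ from $1/\sqrt m$ to $1/m$.

## 1 Introduction

Can a language be translated by someone who has never seen a translated sentence of it? Motivated by animal communication, Goldwasser et al. [5] proposed a theory of Unsupervised Machine Translation (UMT) in which the learner receives only source texts and a *prior* that rates the plausibility of candidate translations. Their main result is a pair of error bounds [5, Theorems 3.2 and 3.4], which show that a sufficiently rich language can be translated with little common ground. This paper gives a simpler proof of both.

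**Challenges.** Three things complicate the analysis. The first is *dependence*: a wrong translation of one text may be the right translation of another, so different mistakes are judged by the same random coins. The second is *normalization*: the error is a ratio of two random counts. The third is *noise*: in the knowledge graph model, even correct translations can look implausible.

In [5], these are met respectively by splitting the mistranslated texts into three classes and conditioning on each, by a separate tail bound on the size of the language, and by a separate proof for the noisy model. Our argument needs none of these steps.

### 1.1 Framework and results

The learner knows a family of one-to-one translators $f_\theta\colon\mathcal X\hookrightarrow\mathcal Y$, indexed by $\theta\in\Theta$, which contains an unknown ground truth $f_\star$. It is given a prior $\rho$ over $\mathcal Y$ and $m$ iid samples from a source language $\mu$ over $\mathcal X$. The error of $\theta$ is
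$$\operatorname{err}(\theta):=\Pr_{x\sim\mu}[f_\theta(x)\ne f_\star(x)].$$

**Definition 1.1 (MLE).** On samples $x_1,\dots,x_m$, the maximum-likelihood estimator returns a parameter $\hat\theta\in\Theta$ maximizing $\prod_i\rho(f_\theta(x_i))$. Our results allow any tie-breaking rule.

**Knowledge graph model.** Here texts are edges of random digraphs of density $p$. The source graph has $r$ nodes, and it agrees to degree $\alpha$ with a hidden subgraph of a target graph on $n$ nodes.

**Theorem 1.2 (Theorem 3.2, simplified).** *For $p<0.99$ and $n\ge2$, with probability at least $99\%$,*
$$\operatorname{err}(\hat\theta)=O\!\left(\frac{\log n}{\alpha^2pr}+\frac{r\log n}{\alpha^2m}\right).$$

The bound in [5] has the square root of our second term in its place.

**Common nonsense model.** Here the language starts from an arbitrary set $T$ of texts. A shared random $\alpha$-fraction of all texts is then deleted from both the language and the prior.

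**Theorem 1.3 (Theorem 3.4, simplified).** *For $\alpha\le1/2$, with probability at least $99\%$,*
$$\operatorname{err}(\hat\theta)=O\!\left(\frac{\log|\Theta|}{\alpha\min(m,|T|)}\right).$$

**Contributions.** We isolate one property that the two models share: replacing a correct translation by any fixed other text lowers a suitable score on average. We then show that a single exponential moment turns this property into an error bound. The tools are classical, namely a special case of Finner's inequality [3], which we prove in full, and the square root of a likelihood ratio. What is new is their use to unify, shorten and sharpen the analysis of [5]. We do not revisit that paper's lower bound or its warm-up tree model.

**Organization.** Section 2 states the general theorem, Section 3 applies it to the two models, and Section 4 compares the proofs. Complete proofs are in Appendices A to C. Appendix D covers related work.

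## 2 The General Framework

All sets and probability spaces are finite. We write $\mathcal U(A)$ for the uniform distribution on $A$ and $\mathbf 1_E$ for the indicator of $E$.

**Random languages.** Fix the translator family and $\star\in\Theta$. A *random language* consists of a random set $V\subseteq f_\star(\mathcal X)$ of correct translations together with a random prior $\rho$. The source language is $\mu=\mathcal U(f_\star^{-1}(V))$. Thus, once the language is drawn, the correct translations $y_i=f_\star(x_i)$ of the samples are iid from $\mathcal U(V)$. Following [5], the degenerate outcome $V=\emptyset$ counts as having zero error.

**Scores.** Normalizing a prior makes its values dependent. We therefore work with a score that is independent across texts and respects the prior's comparisons. It is used only in the analysis.

**Definition 2.1 (Separation).** Let $\kappa\in(0,1]$. A random language is *$\kappa$-separated* if it can be drawn together with a score $w\colon\mathcal Y\to[0,1]$, with $w\ge1/2$ on $V$, such that:

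1. *(Independence)* The pairs $\omega_y:=(\mathbf 1_{y\in V},\,w(y))$, for $y\in\mathcal Y$, are independent.
2. *(Order)* For all $y_1,\dots,y_m\in V$ and $z_1,\dots,z_m\in\mathcal Y$, if $\prod_i\rho(z_i)\ge\prod_i\rho(y_i)$ then $\prod_iw(z_i)\ge\prod_iw(y_i)$.
3. *(Gap)* For all distinct $y,z\in\mathcal Y$ with $\Pr[y\in V]>0$,
$$\mathbb E\left[\frac{w(z)}{w(y)}\ \middle|\ y\in V\right]\le1-\kappa.$$

**Theorem 2.2 (Translatability of separated languages).** *Consider a $\kappa$-separated random language with $N:=\mathbb E|V|>0$. For any $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over the language and the samples,*
$$\operatorname{err}(\hat\theta)\le\frac2\kappa\left(\frac1m+\frac8N\right)\ln\frac{2|\Theta|}\delta.$$

The proof is in Appendix A.

## 3 Models of Language: Two Instances of Separation

Both models are taken from [5]. In each theorem, the first display is our bound and the second is the original one. Probabilities are over the language and the samples.

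### 3.1 Random knowledge graphs

Let $X$ and $Y$ be node sets of sizes $1\le r\le n$, and let $\mathcal X=X^2$ and $\mathcal Y=Y^2$. The parameters are all injections $\theta\colon X\hookrightarrow Y$, acting by $f_\theta(u,v)=(\theta(u),\theta(v))$. Fix a set $S\subseteq Y$ of size $r$ and a bijection $\star\colon X\to S$. The bound below holds for every such choice, and hence also for a random one.

**Definition 3.1 (Random knowledge graph).** Let $p\in(0,1)$, $q:=1-p$ and $\alpha\in(0,1]$. Carry out the following independently for each edge $y\in\mathcal Y$.

1. Put $y$ in $P$ with probability $p$.
2. If $y\in S^2$, decide whether $y\in T$ as follows. With probability $\alpha$, copy its membership in $P$. Otherwise, include it with probability $p$ using a fresh coin.

The correct translations are $V=T\subseteq S^2$. The prior equals $\frac1{2|P|}+\frac1{2|\mathcal Y|}$ on $P$ and $\frac1{2|\mathcal Y|}$ elsewhere. If $P=\emptyset$, any prior may be used.

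**Theorem 3.2 (Translatability in the KG model).** *For any $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\operatorname{err}(\hat\theta)\le\frac8{\alpha^2q(1+q)}\left(\frac1m+\frac8{pr^2}\right)\ln\frac{2n^r}\delta,\tag{1}$$
*and consequently*
$$\operatorname{err}(\hat\theta)\le\max\left(\frac{64}{\alpha^2pq^2r^2}\ln\frac{6n^r}\delta,\ \ \frac2{\alpha q}\sqrt{\frac2m\ln\frac{6n^r}\delta}\right).\tag{2}$$

The proof is in Appendix B.

### 3.2 Common nonsense model

Now the translator family and $\star\in\Theta$ are arbitrary. Fix nonempty sets $T\subseteq P\subseteq\mathcal Y$. Here $T$ consists of possible correct translations, so $T\subseteq f_\star(\mathcal X)$.

**Definition 3.3 (Common nonsense).** Let $\alpha\in(0,1)$, and let $S$ contain each $y\in\mathcal Y$ independently with probability $1-\alpha$. The correct translations are $V=T\cap S$, and the prior is $\rho=\mathcal U(P\cap S)$.

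**Theorem 3.4 (Translatability in the CN model).** *For any $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\operatorname{err}(\hat\theta)\le\frac2\alpha\left(\frac1m+\frac8{(1-\alpha)|T|}\right)\ln\frac{2|\Theta|}\delta,\tag{3}$$
*and consequently, if $\alpha\le1/2$,*
$$\operatorname{err}(\hat\theta)\le\frac6\alpha\max\left(\frac1m,\frac{16}{|T|}\right)\ln\frac{6|\Theta|}\delta.\tag{4}$$

The proof is in Appendix C.

## 4 Discussion

The original proof of (4) combines a theorem on "plausible ambiguities," a three-part partition of the cycles of a permutation, conditioning on the surviving texts of each part, a case distinction on their number, and two Chernoff bounds. The original proof of (2) uses the partition and conditioning again, with four further Chernoff bounds.

Those proofs control several random counts one at a time: the texts in the language, the implausible wrong translations and, for knowledge graphs, the implausible correct translations. We control only one sum, with one term per text. It includes a charge for each mistranslation and a small credit for each text. The *sign* of this sum already relates a translator's error to its average score. Since dividing by $|V|$ does not change a sign, $|V|$ never has to be estimated.

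**The two terms in the bound.** The term $1/N$ comes from applying Markov's inequality to the language, and the term $1/m$ comes from applying it to the samples. Noise affects only $\kappa$. This is why the noisy model has the same $1/m$ rate as the noiseless one. As in [5], the guarantees are statistical and say nothing about the cost of computing the MLE.

## A Proofs for the General Framework

### A.1 Proof overview

Fix a translator. For each text, consider the square root of the ratio between the score of its proposed translation and the score of its correct one. We first show that, for most languages, a large error forces the average of these square roots below $1-L/m$, where $L$ is a confidence parameter. Their product over $m$ samples then has mean at most $e^{-L}$. But that product must be at least $1$ for the translator to be chosen.

### A.2 The full proof

Theorem 2.2 is a union bound over the following lemma. Say that $\theta$ is *competitive* if $\prod_i\rho(f_\theta(x_i))\ge\prod_i\rho(f_\star(x_i))$.

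**Lemma A.1.** *In the setting of Theorem 2.2, fix $\theta\in\Theta$ and $L>0$, and let $\varepsilon:=\frac{2L}\kappa\left(\frac1m+\frac8N\right)$. Then*
$$\Pr[\operatorname{err}(\theta)>\varepsilon\text{ and }\theta\text{ is competitive}]\le2e^{-L}.$$

We use the elementary bounds $1+t\le e^t$ for all $t$ and $e^t\le1+t+t^2$ for $|t|\le1$. We also use the following case of Finner's inequality [3].

**Proposition A.2.** *Let $F_1,\dots,F_k\ge0$ be functions of finitely many independent random variables, with each variable appearing in at most two of the functions. Then*
$$\mathbb E\prod_j\sqrt{F_j}\le\prod_j\sqrt{\mathbb EF_j}.$$

*Proof.* Let $\mathbb E'$ average over one variable while holding the others fixed. At most two factors involve that variable, so Cauchy–Schwarz gives $\mathbb E'\prod_j\sqrt{F_j}\le\prod_j\sqrt{\mathbb E'F_j}$. (If only one factor does, pair it with the constant $1$.) The functions $\mathbb E'F_j$ satisfy the hypothesis with one variable fewer. Repeat until no variables remain. ∎

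*Proof of Lemma A.1.* Put $\eta:=4L/N$, so that
$$\frac{\kappa\varepsilon}4=\frac L{2m}+\eta.\tag{5}$$
We may assume $\varepsilon<1$, and hence $\eta<1/4$.

Let $\pi:=f_\theta\circ f_\star^{-1}$, a fixed injection from $f_\star(\mathcal X)$ to $\mathcal Y$. Then $\operatorname{err}(\theta)$ is the fraction of $y\in V$ with $\pi(y)\ne y$. For $y\in V$, define $a_y$ and $b_y$ by
$$1+2a_y=\sqrt{\frac{w(\pi(y))}{w(y)}},\qquad b_y=a_y+\frac\kappa4\,\mathbf 1_{\pi(y)\ne y}.$$

**One text.** The score ratio lies in $[0,2]$, so $|a_y|\le1/2$ and
$$e^{a_y}\le1+a_y+a_y^2=\frac34+\frac14\cdot\frac{w(\pi(y))}{w(y)}.$$
It follows that, whenever $\Pr[y\in V]>0$,
$$\mathbb E[e^{b_y}\mid y\in V]\le1.\tag{6}$$
Indeed, if $\pi(y)=y$ then $b_y=0$. Otherwise, the Gap condition bounds the left side by $(1-\kappa/4)e^{\kappa/4}\le1$.

**The language.** For $y\in f_\star(\mathcal X)$, let $F_y:=e^{b_y-\eta}$ if $y\in V$, and $F_y:=1$ otherwise. By (6) and $1-e^{-\eta}\ge\eta-\eta^2\ge\eta/2$,
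$$\mathbb EF_y\le1-(1-e^{-\eta})\Pr[y\in V]\le\exp\left(-\frac\eta2\Pr[y\in V]\right).$$
The function $F_y$ depends only on $\omega_y$ and $\omega_{\pi(y)}$. Since $\pi$ is injective, each $\omega_z$ appears in at most two of these functions. Markov's inequality and Proposition A.2 give
$$\Pr\Big[\sum_{y\in V}(b_y-\eta)\ge0\Big]\le\mathbb E\prod_y\sqrt{F_y}\le\prod_y\sqrt{\mathbb EF_y}\le e^{-\eta N/4}=e^{-L}.\tag{7}$$

**The samples.** Now fix any outcome $(V,\rho,w)$ for which $\sum_{y\in V}(b_y-\eta)<0$ and $\operatorname{err}(\theta)>\varepsilon$. Dividing the sum by $|V|$ and using (5), we get
$$\bar a:=\frac1{|V|}\sum_{y\in V}a_y<\eta-\frac\kappa4\operatorname{err}(\theta)<-\frac L{2m}.$$
By the Order condition, $\theta$ can be competitive only if $\prod_i(1+2a_{y_i})\ge1$, where $y_i=f_\star(x_i)$. The $m$ factors are nonnegative and iid with mean $1+2\bar a<1-L/m$. By Markov's inequality, the probability over the samples that $\theta$ is competitive is at most
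$$(1+2\bar a)^m\le e^{-L}.$$
Adding the probability in (7) proves the lemma. ∎

*Proof of Theorem 2.2.* Take $L=\ln(2|\Theta|/\delta)$ in Lemma A.1 and sum over $\theta\in\Theta$. With probability at least $1-\delta$, every competitive parameter has error at most $\varepsilon$. The MLE is competitive because $\star\in\Theta$. ∎

## B Proofs for the Knowledge Graph Model

*Proof of Theorem 3.2.* Let $\lambda:=\alpha/2$. Set $w=1$ on $P$ and $w=1-\lambda\ge1/2$ elsewhere.

Independence holds because the edges are generated independently. Order holds because an $m$-fold product of values of $\rho$, and likewise of $w$, is a strictly increasing function of the number of arguments lying in $P$. (If $P=\emptyset$, then $w$ is constant and Order is trivial.)

For Gap, take $y\in S^2$ and $z\ne y$. We have $\Pr[y\in T]=p$ and $\Pr[y\in T\setminus P]=(1-\alpha)pq$, so $\Pr[y\notin P\mid y\in T]=(1-2\lambda)q$. Since $w(z)$ is independent of $\omega_y$,
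$$\begin{aligned}
\mathbb E\left[\frac{w(z)}{w(y)}\ \middle|\ y\in T\right]
&=(1-q\lambda)\left(1+\frac{(1-2\lambda)q\lambda}{1-\lambda}\right)\\
&=1-q^2\lambda^2-q\lambda^2\,\frac{1-q\lambda}{1-\lambda}\\
&\le1-q(1+q)\lambda^2.
\end{aligned}$$
Theorem 2.2 with $\kappa=\alpha^2q(1+q)/4$, $N=pr^2$ and $|\Theta|\le n^r$ now gives (1).

To deduce (2), write its right side as $\max(A,B)$. Since $1+q\ge2q$, the right side of (1) is at most $(A+B^2)/2$. So $\operatorname{err}(\hat\theta)\le A$ or $\operatorname{err}(\hat\theta)\le B^2$. In the second case $\operatorname{err}(\hat\theta)\le\min(1,B^2)\le B$. ∎

**Isolated nodes.** A footnote in [5] lets $\star$ be chosen after $T$, among the parameters with $f_\star(\mathcal X)\supseteq T$. The proof covers this variant too. Whichever $\star$ is chosen, the restrictions to $T$ of the maps $f_\theta\circ f_\star^{-1}$ are exactly the edge maps induced by injections of the non-isolated nodes of $T$ into $Y$. The event that every competitive parameter has small error therefore depends only on $T$, $\rho$ and $y_1,\dots,y_m$, whose joint law is unchanged.

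## C Proofs for the Common Nonsense Model

*Proof of Theorem 3.4.* Set $w(y)=\mathbf 1_{y\in P\cap S}$, which equals $1$ on $V=T\cap S$.

Independence holds because $\omega_y$ is determined by whether $y\in S$. Order holds because $\rho$ is a positive multiple of $w$ whenever $V\neq\emptyset$. For $y\in T$ and $z\ne y$,
$$\mathbb E\left[\frac{w(z)}{w(y)}\ \middle|\ y\in V\right]=\Pr[z\in P\cap S]\le1-\alpha.$$
Theorem 2.2 with $\kappa=\alpha$ and $N=(1-\alpha)|T|$ gives (3).

If $\alpha\le1/2$, the sum in parentheses in (3) is at most $2\max(1/m,16/|T|)$. This gives (4), even with $4/\alpha$ in place of $6/\alpha$. ∎

## D Related work

**Unsupervised translation.** The framework, both models, and the bounds (2) and (4) are due to Goldwasser et al. [5]. So is the plan of comparing each translator with the truth through the map $f_\theta\circ f_\star^{-1}$ and taking a union bound. Theirs are the only earlier proofs of these bounds that we know of.

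**Limited dependence.** Proposition A.2 is a special case of Finner's generalized Hölder inequality [3], and averaging out one variable at a time is its standard proof. In the terminology of Gavinsky et al. [4], the functions $F_y$ have a *read-2* structure. Duppala et al. [6, Appendix A] obtain read-$k$ tail bounds from such a Hölder inequality and the usual exponential-moment argument, which is also the pattern of (7).

**Graph alignment.** The same dependence arises when aligning correlated random graphs. Cullina and Kiyavash [2, Theorem 4] bound the generating function of a long cycle by a power of that of a 2-cycle, which is the closest counterpart to our use of Proposition A.2. Hall and Massoulié [7] analyze such generating functions through recurrences, and Shirani et al. [8] partition the cycles into classes. Shiu et al. [9] study exact recovery of a hidden subgraph. In those settings the graphs are observed in full. Here one graph is seen only through sampled edges, and error is measured on its own random edge set.

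**Fast rates.** Applying Markov's inequality to the square root of a likelihood ratio is the classical Hellinger-affinity argument from density estimation; see, e.g., Barron and Cover [1]. Our Gap condition is a strict form of the *central condition* studied by van Erven et al. [10], for the loss $-\ln w$, except that its expectation is over the random language rather than over a sample. The shifts by $\kappa/4$ and $\eta$ in (7) are in the spirit of offset arguments in learning theory, such as that of Liang et al. [11].
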